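# RECALIBRATE LOG LOG n TIMES: THE ROUND COMPLEXITY OF CERTIFIED REMAINING-GAIN STOPPING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An early-exit policy's conformal quantile determines its actions, and hence the states that the quantile must cover. We ask what each round of recalibration buys. For a policy with $K$ exits and discount $\gamma$, let $\theta=\max\{0,\log_K(K\gamma^2)\}$. With $n$ episodes in $r$ rounds, the minimax coverage error under the deployed policy's own occupancy is $n^{-(1-\theta^r)/2}$, up to logarithmic factors. The result holds on arbitrary state spaces, with no smoothness, mixing or sensitivity assumption. Calibrating once attains the usual root-$n$ rate if and only if $K\gamma^2\le1$. Otherwise $(1+o(1))\log\log n/\log(1/\theta)$ rounds are necessary and sufficient. If the stopping tolerance is to be chosen after calibration, the rate remains $n^{-(1-\theta)/2}$ for every number of rounds. The lower bounds hold even with an exact critic.

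## 1 INTRODUCTION

Split conformal prediction calibrates once. From $n$ independent scores it returns a quantile whose coverage is within $O(n^{-1/2})$ of nominal (Vovk, 2012). RARE² uses such a quantile to stop a recurrent policy when little can be gained from further computation (Anonymous, 2027). Stopping changes the states visited, so its authors recalibrate repeatedly and prove that a population version of their iteration converges. They also show that, for a fixed state law, the tolerance can be selected after calibration. This leaves a design question: how often must the certificate be recalibrated, and can the tolerance still be left open?

We answer both parts. Let $\eta_r(n)$ be the smallest $\eta$ for which $n$ episodes in $r$ rounds suffice to place the policy's coverage in $[1-\alpha,1-\alpha+\eta]$, with probability $2/3$ in every environment. Then

$$\eta_r(n)=\widetilde\Theta\big(n^{-(1-\theta^r)/2}\big),\qquad \theta=\max\Big\{0,\frac{\log(K\gamma^2)}{\log K}\Big\}.\tag{1}$$

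Each round closes a fraction $1-\theta$ of the remaining gap to the exponent $1/2$. If the tolerance is left open, the exponent stays at its one-round value.

The intuition is a competition between branching and discounting. As the quantile varies, the first $t$ decisions can follow $K^t$ sequences of depths, while time $t$ has weight of order $\gamma^t$. Estimating its contribution for all these sequences incurs error $\gamma^t\sqrt{K^t/n}$, which grows with $t$ exactly when $K\gamma^2>1$. If earlier rounds have settled $t_{j-1}$ decisions, the next can reach the time $t_j$ at which $\gamma^{2t_j}K^{t_j-t_{j-1}}=n\eta^2$. Requiring $\gamma^{t_r}=\eta$ gives Equation (1).

The main difficulty is that the branching tree is random, and an episode reveals only one of its paths. Our calibrator learns where to place candidate quantiles by exploring depths after two nearby policies first disagree. A potential that is quadratic for late disagreements and linear for early ones controls the branches that are too rare to resolve.

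## 2 RELATED WORK

Certified early exit is usually studied under a fixed input law (Schuster et al., 2021; Jazbec et al., 2024). Proposition 6 of Anonymous (2027) treats the induced occupancy through exact population quantiles and gives no rate. We keep that paper's policy, score and stopping rule.

Calibration under feedback is the closest setting. Li et al. (2025) assume Wasserstein-Lipschitz feedback and obtain tight risk control while keeping every iterate safe. Their bound on deployments is inversely proportional to the target error. Mahrous & Di Pietro (2026) obtain root-$n$ equilibrium coverage from $O(\log n)$ retraining rounds under total-variation sensitivity below one and further regularity. Prinster et al. (2026) use clipped likelihood ratios and a stability term. Farina & Perdomo (2026) avoid regularity assumptions by returning a performatively stable *mixture*. We return one quantile, assume no sensitivity bound, and determine the optimal exponent for every number of rounds.

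The threshold $\gamma\sqrt K=1$ and the one-round exponent also occur in open-loop planning (Bubeck & Munos, 2010). Our post-hoc tolerance theorem is an analogue of that result, and its upper bound uses the random-trajectory method of Kearns et al. (1999). The dependence on $r$ in Equation (1) is different in kind: calibration needs only to locate a crossing, so adaptivity can improve on the planning exponent.

Geometrically converging exponents and $\log\log n$ batches are familiar from bandits (Perchet et al., 2016; Gao et al., 2019; Jiang & Ma, 2024), where the arms or their geometry are known. Our lower bound combines noisy binary search (Karp & Kleinberg, 2007) with round elimination, as used for example by Agarwal et al. (2017). Our estimator uses chaining, median amplification and the multilevel idea of Giles (2008).

## 3 CALIBRATION IN ROUNDS

### 3.1 SWITCHING POINTS AND COVERAGE

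Fix $K\ge2$ and $\gamma,\alpha\in(0,1)$. An *instance* consists of an MDP with an initial law, prefix actions $a_1(x),\dots,a_K(x)$, a bounded utility $u(x,a)$, and a certificate head $(\hat\mu_k,\hat\sigma_k)_{k<K}$ with $\hat\sigma_k>0$. The remaining gain and score are

$$G_k(x)=\max_{j>k}\big[u(x,a_j(x))-u(x,a_k(x))\big]_+,\qquad S(x)=\max_{k<K}\frac{G_k(x)-\hat\mu_k(x)}{\hat\sigma_k(x)}.$$

Given a tolerance $\varepsilon$ and a quantile $q\in[-\infty,\infty]$, the policy $\pi(q)$ exits at depth

$$\tau_q(x)=\min\{k<K:q\le b_k(x)\},\qquad b_k(x)=\frac{\varepsilon-\hat\mu_k(x)}{\hat\sigma_k(x)},$$

or at $K$ if no $k$ qualifies. We call the $b_k$ *switching points*. The depth $\tau_q(x)$ is nondecreasing in $q$. Except in Theorem 4, $\varepsilon>0$ is fixed. Define

$$F_q(y)=\sum_{t\ge0}(1-\gamma)\gamma^t\Pr_{\pi(q)}\big(S(X_t)\le y\big),\qquad \operatorname{cov}(q)=F_q(q).$$

We assume that, along every fixed sequence of depths, $S(X_t)$ and each $b_k(X_t)$ have no atoms. This tie-breaking condition can always be enforced. Add $\xi\hat\sigma_k$ to every $\hat\mu_k$, where $\xi$ is an arbitrarily small continuous variable drawn once per episode and stored in the state. Coverage is then continuous in $q$ (Appendix A.1), although it need not be monotone.

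### 3.2 ROUNDS AND ACCURACY

An episode starts from the initial law. The calibrator chooses a depth at every step and ends the episode at a finite time. An *unscored* episode reveals only the head outputs. A *scored* episode also reveals the states and their scores, which require the reference utility.

A *round* consists of any number of unscored episodes, followed by one batch of scored episodes. The rules for the scored episodes are fixed before the batch starts, though each may react to its own history. Both kinds of episode count toward the total budget $n$. An *ordinary batch* is a round with no unscored episodes.

An output $\hat q$ is *$\eta$-accurate* if

$$1-\alpha\le\operatorname{cov}(\hat q)\le1-\alpha+\eta.$$

The upper limit rules out vacuous certificates such as $\hat q=+\infty$.

### 3.3 THE CALIBRATOR

Take an integer $m\ge3$, equal to $n$ up to logarithmic factors, and set

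$$\vartheta=\max\{\theta,1/\log m\},\qquad T=\Big\lceil\frac{\log m}{1-\gamma}\Big\rceil,\qquad L=\frac{6KT}{\vartheta}.$$

Let $R_j$ be the least power of two that is at least $Lm^{\vartheta^{r-j}}$, and let $N=R_r$. Appendix A.4 specifies $m$, a logarithmic repetition count $\Lambda$ and a margin $\nu$. The target coverage is $\lambda=1-\alpha+5\nu$. If $\lambda\ge1$, return $+\infty$.

For an interval $I=[g,g']$, the *split time* $s(I)$ is the first $t<T$ with $\tau_g(X_t)\ne\tau_{g'}(X_t)$, or $\infty$ if there is none. Its law is the same under every $\pi(q)$ with $q\in I$. Put $D_I=\gamma^{s(I)}$, with $\gamma^\infty=0$. Below, $H$ is an independent time with $\Pr(H=t)=(1-\gamma)\gamma^t$.

Start from $W_0=[-\infty,\infty]$. Round $j$ refines the window $W=W_{j-1}$ in three steps.

**Step 1: locate switching points.** Run $N\Lambda$ unscored episodes. In each, follow a policy from $W$ until $s=s(W)$, discarding the episode if $s=\infty$. Draw $i\in\{0,\dots,T-1\}$ and $k\in\{1,\dots,K-1\}$ uniformly. Take $i$ uniformly random depths and record $Z=b_k(X_{s+i})$.

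For $0\le\ell\le\log_2R_j$, keep the first $2^\ell\Lambda$ records for each value of $s$, or all of them if there are fewer. The grid $\Gamma_\ell$ consists of those lying in $W$, together with the endpoints of $W$. The grids are nested. A *cell* is the closed interval between adjacent grid points.

**Step 2: estimate increments.** For $g\in\Gamma_0$, estimate $F_g$ by the empirical distribution of $S(X_H)$ in $N$ episodes of $\pi(g)$.

For $g'\in\Gamma_\ell\setminus\Gamma_{\ell-1}$, let $g$ be its predecessor in $\Gamma_{\ell-1}$ and put $I=[g,g']$. Draw a fair sign $\zeta$, run $\pi(g')$ if $\zeta=1$ and $\pi(g)$ otherwise, and form

$$Y(y)=2\zeta D_I\,\mathbf 1\{S(X_{s(I)+H})\le y\},\tag{2}$$

with $Y=0$ if $s(I)=\infty$. Estimate $F_{g'}-F_g$ by averaging $N/2^{\ell-1}$ copies.

Repeat every estimate $\Lambda$ times and take pointwise medians. Summing the increments gives an estimate $\hat F_g$ at every grid point. All these episodes form one batch.

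**Step 3: keep a crossing.** Label the left endpoint of $W$ low and the right endpoint high. Label an interior grid point $g$ low if $\hat F_g(g)<\lambda$ and high otherwise. Let $W_j$ be a cell of the finest grid whose left end is low and whose right end is high.

After round $r$, write $W_r=[g,g']$. Return any $\hat q\in W_r$ with $|\hat F_g(\hat q)-\lambda|\le3\nu$, or $+\infty$ if none exists. Each episode has expected length $O(T)$ and needs at most one score evaluation.

## 4 GUARANTEES

Appendix A contains the proofs. The constants $c,C>0$ depend only on $K,\gamma,\alpha$. Throughout, $n\ge2$, $r\ge1$ and $0<\delta\le1/3$.

**Theorem 1 (The value of $r$ rounds).**

*(a) There is an $r$-round calibrator with budget $n$ that, on every instance, is $\eta$-accurate with probability at least $1-\delta$, where*
$$\eta=C\log^6(n/\delta)\,n^{-(1-\theta^r)/2}.$$

*(b) For every $r$-round calibrator with budget $n$, there is an instance on which it is $c\,n^{-(1-\theta^r)/2}$-accurate with probability less than $2/3$. In this instance, coverage is nondecreasing and $u=Q^{\pi_K}=Q^\star$, where $\pi_K$ is the full-depth policy.*

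Part (a) concerns the selected policy's own discounted occupancy. With probability $1-\delta$, it therefore supplies the coverage hypothesis of the return bound in Equation (5) of Anonymous (2027).

**Corollary 2 (Rounds for the root-$n$ rate).** *Accuracy $n^{-1/2}(\log n)^{O(1)}$ is attainable in one round if $K\gamma^2\le1$. If $K\gamma^2>1$, the necessary and sufficient number of rounds is*
$$(1+o(1))\frac{\log\log n}{\log(1/\theta)}.$$

Counting unscored exploration as a separate batch does not change this conclusion.

**Proposition 3 (Ordinary batches).** *If $r=1$ or $\theta=0$, one ordinary batch achieves Theorem 1(a). If $\theta>0$, it is achieved by*
$$\min\big\{2r,\ r+1+\lceil\log8/\log(1/\theta)\rceil\big\}$$
*ordinary batches. Hence Corollary 2 also holds for ordinary batches.*

Now let the tolerance range over $[0,1]$. Assume the tie-breaking condition at each $\varepsilon$, and write $\operatorname{cov}_\varepsilon$ for coverage. There are two ways to prepare for a later choice of tolerance. A *schedule* $\hat q(\cdot)$ is $\eta$-accurate if $\hat q(\varepsilon)$ is $\eta$-accurate at every $\varepsilon$. A *common quantile* $\hat q$ is $\eta$-accurate if $\min_\varepsilon\operatorname{cov}_\varepsilon(\hat q)\in[1-\alpha,1-\alpha+\eta]$.

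**Theorem 4 (Post-hoc tolerances).** *For either kind of output, one ordinary batch of $n$ episodes achieves accuracy $C\log^2(n/\delta)\,n^{-(1-\theta)/2}$ with probability $1-\delta$. No calibrator with budget $n$, whatever its number of rounds, achieves accuracy $c\,n^{-(1-\theta)/2}$ with probability $2/3$ on every instance.*

Deferring the tolerance is free under a fixed state law. In closed loop with $K\gamma^2>1$, it raises the fully adaptive sample complexity from $\widetilde\Theta(\eta^{-2})$ to $\widetilde\Theta(\eta^{-\log K/\log(1/\gamma)})$.

For comparison, let $\mathcal Q(q)=\inf\{y:F_q(y)\ge1-\alpha\}$. Started from full-depth calibration, the population iteration of Anonymous (2027) is $q_1=\mathcal Q(+\infty)$ and $q_{i+1}=\max\{q_i,\mathcal Q(q_i)\}$.

**Proposition 5 (The running maximum).** *For every integer $t\ge1$, there is an instance in which $\operatorname{cov}(q_i)=(1-\alpha)(1-\gamma^t)$ for all $i<K^t$.*

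Even with exact quantiles, this iteration can need polynomially many rounds in $1/\eta$. The calibrator above needs $O(\log\log(1/\eta))$ rounds and $\widetilde O(\eta^{-2})$ episodes.

## 5 NUMERICAL ILLUSTRATION

Table 1 evaluates Equation (1) at two depth and discount settings used by Anonymous (2027). These are worst-case exponents, not measurements. They show that the success of a few updates in practice must come from properties of the environment.

Table 1: The exponent $(1-\theta^r)/2$. Without feedback it is $0.5$.

| Setting | $\theta$ | $r=1$ | $r=2$ | $r=10$ | $r=100$ | Post-hoc tolerance |
|---|---|---|---|---|---|---|
| $K=8,\ \gamma=0.97$ | 0.9707 | 0.015 | 0.029 | 0.129 | 0.474 | 0.015 |
| $K=5,\ \gamma=0.99$ | 0.9875 | 0.006 | 0.012 | 0.059 | 0.358 | 0.006 |

In the second setting, Proposition 5 gives an instance in which a nominal 95% certificate covers about 60% of states for $5^{100}-1$ consecutive exact iterates.

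## 6 LIMITATIONS AND CONCLUSION

The bounds match up to logarithmic factors for fixed $K,\gamma,\alpha$, and the hard instances use closely spaced switching points. For a fixed number of ordinary batches greater than one, our results bracket the exponent but do not determine it when $\theta>0$.

The target is one quantile with nearly nominal coverage. It need not minimize computation, and the lower bounds do not address coverage averaged over a mixture of quantiles. Calibration also executes uncertified depths, so it requires an environment in which exploration is acceptable.

For this target, one parameter $\theta$ determines whether a single calibration suffices, what each further round gains, and what it costs to leave the tolerance open.

## REFERENCES

A. Agarwal, S. Agarwal, S. Assadi, and S. Khanna. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. In *COLT*, 2017.

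Anonymous. Think until no future thought can help: Certified remaining-gain stopping for adaptive-compute policies. Submission to *ICLR*, 2027.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

S. Bubeck and R. Munos. Open loop optimistic planning. In *COLT*, 2010.

G. Farina and J. C. Perdomo. The stability of online algorithms in performative prediction. *arXiv:2602.24207*, 2026.

Z. Gao, Y. Han, Z. Ren, and Z. Zhou. Batched multi-armed bandits problem. In *NeurIPS*, 2019.

M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3), 2008.

M. Jazbec et al. Fast yet safe: Early-exiting with risk control. In *NeurIPS*, 2024.

R. Jiang and C. Ma. Batched nonparametric contextual bandits. *arXiv:2402.17732*, 2024.

R. M. Karp and R. Kleinberg. Noisy binary search and its applications. In *SODA*, 2007.

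M. Kearns, Y. Mansour, and A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. In *NIPS*, 1999.

V. Li, B. Chen, Y. Mao, Q. Lei, and Z. Deng. Performative risk control: Calibrating models for reliable deployment under performativity. *arXiv:2505.24097*, 2025.

A. Mahrous and R. Di Pietro. Conformal prediction at performative equilibrium: The price of performativity. *arXiv:2611.05277*, 2026.

V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 44(2), 2016.

D. Prinster et al. Conformal policy control. *arXiv:2603.02196*, 2026.

T. Schuster, A. Fisch, T. Jaakkola, and R. Barzilay. Consistent accelerated inference via confident adaptive transformers. In *EMNLP*, 2021.

V. Vovk. Conditional validity of inductive conformal predictors. In *ACML*, 2012.

## A PROOFS

### A.1 CONTINUITY AND THE POTENTIAL

Let $\Pr_v$ be the law under a fixed depth sequence $v$. Then

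$$\operatorname{cov}(q)=\sum_{t\ge0}(1-\gamma)\gamma^t\sum_{v\in[K]^t}\Pr_v\big(\tau_q(X_i)=v_{i+1}\ \forall i<t,\ S(X_t)\le q\big).$$

At any given $q$, the tie-breaking condition makes each indicator almost surely locally constant. By dominated convergence, coverage is continuous on $[-\infty,\infty]$, with endpoint values $0$ and $1$. The same argument gives joint continuity in $(q,\varepsilon)$ in the setting of Theorem 4.

Write $\beta=1-\vartheta\in(0,1)$. Our parameters satisfy

$$\gamma^2\le K^{-\beta},\qquad \gamma^T\le1/m,\qquad L^\beta\ge(2KT)^\beta/\vartheta.\tag{3}$$

The last inequality uses $\vartheta^{-1/\beta}\le e/\vartheta$, which follows from $\log(1/\vartheta)\le\beta/\vartheta$.

For $h>0$, define

$$\phi_h(x)=\min\{x,x^2/h\},\qquad \Phi_h(I)=\mathbb E\,\phi_h(D_I).$$

The potential $\Phi_h$ is nonincreasing in $h$. All policies in $I=[g,g']$ can be coupled to share their trajectory up to time $\min\{s(I),T\}$. Since $x\le\phi_h(x)+h$, every $q\in I$ satisfies

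$$\|F_q-F_g\|_\infty\le\mathbb ED_I+\gamma^T\le\Phi_h(I)+h+1/m.\tag{4}$$

### A.2 REFINING A WINDOW

**Lemma 6.** *Run Step 1 on $W$ with $N'\Lambda$ episodes. Except with probability $4TNe^{-\Lambda}$, the following holds for every $R=2^\ell\le N$, every closed interval $I$ within a cell of $\Gamma_\ell$, and every $h>0$. With $h'=h(L/R)^\beta$,*

$$\Phi_{h'}(I)\le\Phi_h(W)+T\min\{1,h'\}\,R/N'.$$

*Proof.* For $s<T$, put $f_s=\Pr(s(W)=s)$, and ignore values with $f_s=0$. The measure $\mu_s(A)=\Pr(s(W)=s,\ Z\in A)$ has mass $f_s$. It has no atoms, because only finitely many depth sequences can occur.

Let $p_s=\max\{f_s/R,1/N'\}$. Divide the line into at most $R$ consecutive pieces of $\mu_s$-mass $p_s$, followed by a remainder of smaller mass. Imagine continuing the episodes indefinitely. The interior of a full piece contains a kept record unless it is missed by the first $N'\Lambda$ episodes or by the first $R\Lambda$ episodes with split time $s$. Each event has probability at most $e^{-\Lambda}$.

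There are at most $2TN$ full pieces over all $s$ and $\ell$, which gives the stated failure probability. When none is missed, no cell contains a full piece. Hence $\mu_s(I)\le2p_s$.

Write $I=[g,g']$, and realize $s(W)\le s(I)$ on one episode of $\pi(g)$. If $s(W)=s$ and $s(I)=s+i$, some switching point of $X_{s+i}$ lies in $I$. Step 1 selects this $i$, reproduces the intervening depths and selects such a switching point with probability at least $1/(TK^i(K-1))$. Summing over $i'\le i$ gives

$$\Pr\big(s(W)=s,\ s(I)\le s+i\big)\le2KTp_sK^i.$$

Let $V=K^{-(s(I)-s)}$ on $\{s(W)=s\}$, and let $V=0$ elsewhere. Then $\Pr(V\ge y)\le\min\{f_s,2KTp_s/y\}$ for $y>0$. Integrating this tail yields

$$\mathbb EV^a\le\frac{f_s^{1-a}(2KTp_s)^a}{1-a},\qquad0<a<1.\tag{5}$$

On $\{s(W)=s\}$, Equation (3) gives $D_I\le\gamma^sV^{\beta/2}$. We bound $E_s=\mathbb E[\phi_{h'}(D_I);\,s(W)=s]$ in three cases.

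*Early splits: $\gamma^s\ge h$.* Here $E_s\le f_s\gamma^s=f_s\phi_h(\gamma^s)$.

*Frequent late splits: $\gamma^s<h$ and $f_s\ge R/N'$.* Equation (5) with $a=\beta$, together with Equation (3), gives

$$E_s\le\frac{\gamma^{2s}\,\mathbb EV^\beta}{h'}\le\frac{f_s\gamma^{2s}(L/R)^\beta}{h'}=f_s\phi_h(\gamma^s).$$

*Rare late splits: $\gamma^s<h$ and $f_s<R/N'$.* Use $\phi_{h'}(x)\le x$, Equation (5) with $a=\beta/2$, and $f_s^{1-\beta/2}\le f_s^{1/2}(R/N')^{\vartheta/2}$. This gives

$$E_s\le2\gamma^sf_s^{1-\beta/2}\Big(\frac L{N'}\Big)^{\beta/2}\le2\sqrt{\frac{f_s\gamma^{2s}}h}\sqrt{\frac{h'R}{N'}}\le f_s\phi_h(\gamma^s)+\frac{h'R}{N'}.$$

In this case we also have $E_s\le f_s<R/N'$.

Finally, $D_I=0$ when $s(W)=\infty$. Summing over $s<T$ proves the lemma. □

### A.3 ESTIMATING AN INCREMENT

**Lemma 7.** *Let $\bar Y$ be the average of $M$ independent copies of Equation (2). For every $h>0$,*

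$$\mathbb E\|\bar Y-(F_{g'}-F_g)\|_\infty\le8\Phi_h(I)+4h/M+1/m.$$

*Proof.* Averaging over $H$ turns $\gamma^s\mathbf 1\{S(X_{s+H})\le y\}$ into $\sum_{t\ge s}(1-\gamma)\gamma^t\mathbf 1\{S(X_t)\le y\}$. In $F_{g'}-F_g$, the contributions before $\min\{s(I),T\}$ cancel. Thus $\mathbb EY$ omits only the times $t\ge T$ on $\{s(I)=\infty\}$, and its bias is at most $1/m$.

For independent, identically distributed pairs $(w_i,S_i)$,

$$\mathbb E\sup_y\Big|\frac1M\sum_{i=1}^M w_i\mathbf 1\{S_i\le y\}-\mathbb E\,w_1\mathbf 1\{S_1\le y\}\Big|\le4\sqrt{\frac{\mathbb Ew_1^2}M}.\tag{6}$$

To see this, symmetrize, condition on the pairs and sort them by $S_i$. Then apply Doob's $L^2$ inequality to the Rademacher partial sums. Symmetrization and Doob's inequality each contribute a factor of two.

Split $Y$ according to whether $D_I>h$. The part with $D_I>h$ has expected uniform deviation at most $4\,\mathbb E[D_I;D_I>h]\le4\Phi_h(I)$. The other part has $\mathbb Ew_1^2\le4h\Phi_h(I)$. By Equation (6), its deviation is at most $8\sqrt{h\Phi_h(I)/M}\le4\Phi_h(I)+4h/M$. □

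### A.4 THE UPPER BOUND

*Proof of Theorem 1(a).* Set

$$\eta_0=m^{-(1-\vartheta^r)/2},\qquad h_j=\eta_0\,m^{1-\vartheta^{r-j}},\qquad\nu=264\,rT(1+\log_2N)\,\eta_0.$$

Then $h_0=1/\eta_0$ and $h_r=\eta_0$. The definition of $R_j$ gives

$$h_{j-1}(L/R_j)^\beta\le h_j,\qquad h_jR_j/N\le2\eta_0.$$

For $R\le R_j$, put $h'=h_{j-1}(L/R)^\beta$. The product $h'R$ increases with $R$, so

$$h'R/N\le2\eta_0.\tag{7}$$

Let $\Lambda$ be the least positive integer with $7rTN\Lambda2^{-\Lambda/2}\le\delta$. Each probability bound below is applied conditionally on the preceding steps.

*Potential.* Initially $\Phi_{h_0}(W_0)\le1/h_0=\eta_0$. Apply Lemma 6 with $N'=N$. On its success events, Equation (7) and induction give

$$\Phi_{h_j}(W_j)\le(1+2Tj)\eta_0\le3rT\eta_0.\tag{8}$$

*Estimation.* An increment interval $I$ at level $\ell$ lies within a cell of $\Gamma_{\ell-1}$. With $R=2^{\ell-1}$, the same argument gives $\Phi_{h'}(I)\le3rT\eta_0$. Its estimate uses $N/R$ episodes, so Lemma 7 and Equation (7) bound its expected error by $33rT\eta_0$. By Equation (6), each estimate at level zero has expected error at most $4/\sqrt N\le4\eta_0$.

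Markov's inequality shows that each repetition has error at most $264rT\eta_0$ with probability at least $7/8$. The pointwise median obeys the same bound unless at least half the repetitions fail. This has probability at most $2^\Lambda8^{-\Lambda/2}=2^{-\Lambda/2}$.

There are at most $3TN\Lambda$ medians per round, and each $\hat F_g$ sums at most $1+\log_2N$ of them. Consequently, with probability at least $1-\delta$, Equation (8) holds and $\|\hat F_g-F_g\|_\infty\le\nu$ at every grid point in every round. Work on this event.

*Accuracy.* If $\lambda\ge1$, the output $+\infty$ is $5\nu$-accurate. Otherwise, induction shows that the left end of every window has coverage at most $\lambda+\nu$, and the right end has coverage at least $\lambda-\nu$. By continuity, some $q^\star\in W_r=[g,g']$ satisfies $|\operatorname{cov}(q^\star)-\lambda|\le\nu$.

Equations (4) and (8), with $h_r=\eta_0$, give $|\operatorname{cov}(q)-\hat F_g(q)|\le2\nu$ throughout $W_r$. Thus $q^\star$ passes the final test, and any point that passes has coverage within $5\nu$ of $\lambda$. The output is $10\nu$-accurate.

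*Budget.* Write $\mathsf L=\log(n/\delta)$. Once $\theta^r\le1/\log n$, further rounds change the claimed rate only by a constant. We may therefore assume $r=O(\log\mathsf L)$.

For $m\le n$, the quantities $T$, $\Lambda$ and $\log N$ are $O(\mathsf L)$, and $N=O(\mathsf L^2m)$. Each level of Step 2 uses at most $3T\Lambda^2N$ episodes. The total is therefore $O(r\mathsf L^6m)$. Choose $m$ of order $n/(r\mathsf L^6)$ so that the total is at most $n$. Since $m^{\vartheta^r}\le e\,m^{\theta^r}$,

$$10\nu=O(r^{3/2}\mathsf L^5)\,n^{-(1-\theta^r)/2}=O(\mathsf L^6)\,n^{-(1-\theta^r)/2}.$$

If this choice leaves $m$ below a fixed constant, the claimed accuracy exceeds one for large enough $C$, and $+\infty$ suffices. □

### A.5 THE LOWER BOUND

In all our constructions, $a_k=k$. We prescribe a head and a score for which $G_k=\hat\mu_k+\hat\sigma_kS$ lies in some interval $[0,B]$. The utilities $u(x,K)=B$ and $u(x,k)=B-G_k(x)$ realize this score. With rewards $u(x,a)-\gamma B$, they equal both $Q^{\pi_K}$ and $Q^\star$.

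For fixed $\varepsilon>0$, any switching points in $[0,2]$ and scores in $[-1,3]$ can be realized by taking $\hat\sigma_k=\varepsilon/3$ and $\hat\mu_k=\varepsilon-\hat\sigma_kb_k$.

Index the intervals $((i-1)K^{-t},iK^{-t}]$ by the words $v\in[K]^t$ in lexicographic order. Write $J_v$ for the interval and $\omega_v$ for its right endpoint. Put $\kappa=\alpha(1-\alpha)$.

*Proof of Theorem 1(b).* We first record the usual root-$n$ bound. Let the state never change, and take $\hat\sigma_k=1$ and $\hat\mu_k=\xi$, with $\xi$ uniform on $(0,1)$. Let the score be independent of $\xi$, with density either $1$ or $1+(1-2y)/(2\sqrt n)$ on $[0,1]$.

The $\chi^2$ divergence is $1/(12n)$ per episode. The two transcripts therefore have total variation distance at most $\sqrt{1/24}<1/3$. Accuracy under the first law requires $\hat q\ge1-\alpha$. Under the second, every such output overcovers by at least $\kappa/(2\sqrt n)$. This proves a lower bound $c\,n^{-1/2}$ for any number of rounds.

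Now assume $\theta>0$, and define $A$ by

$$K^A=(1-\theta)^4\,n^{\theta^r}/K.$$

If $A<0$, the root-$n$ bound already proves the claim. Assume $A\ge0$ and set

$$t_0=0,\qquad t_j=\Big\lceil\frac{t_{j-1}+A+4\log_Kj}{\theta}\Big\rceil,\qquad t_*=t_r+3.$$

Unrolling the recursion gives $t_r\le\sum_{j=1}^r(A+1+4\log_Kj)\,\theta^{j-r-1}$. Under weights proportional to $\theta^j$, the mean of $j$ is at most $1/(1-\theta)$. By Jensen's inequality, the weighted mean of $A+1+4\log_Kj$ is at most $\theta^r\log_Kn$. Therefore

$$t_r\le\frac{1-\theta^r}{1-\theta}\log_Kn,\qquad\gamma^{t_r}\ge n^{-(1-\theta^r)/2}.\tag{9}$$

Let $\Delta=c_1n^{-(1-\theta^r)/2}$ and $\Delta_t=\Delta/((1-\gamma)\gamma^t)$. For $c_1\le\kappa(1-\gamma)\gamma^3$, Equation (9) gives $\Delta_t\le\kappa$ whenever $t\le t_*$.

*Instances.* Draw a hidden word $z$ uniformly from $[K]^{t_*}$. A state is $(v,y,\xi)$, where $v$ is the sequence of depths taken so far and $y\in\{0,1\}$ is a flag. The variable $\xi$ is uniform on $(0,K^{-t_*})$ and is drawn once per episode. Set $b_k=\omega_{vk}+\xi$ and $S=2y+\xi$.

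On entering a word $v$ of length $t$, draw a fresh flag with

$$\Pr(y=1)=\begin{cases}\alpha+\Delta_t\operatorname{sign}(z_t-v_t),&1\le t\le t_*\text{ and }v_{<t}=z_{<t},\\ \alpha,&\text{otherwise.}\end{cases}$$

Only the step that first leaves $z$ is perturbed. Unscored episodes carry no information about $z$.

Given $\xi$, the policy $\pi(q)$ follows the intervals containing $q-\xi$. It takes the first or last branch when this point lies outside $(0,1]$. For $0\le q-\xi<2$, its conditional coverage is $1-\alpha-\Delta$, $1-\alpha$ or $1-\alpha+\Delta$, according as its word of length $t_*$ precedes, equals or follows $z$. Below this range coverage is zero, and above it coverage is one. In particular, coverage is nondecreasing.

As $\xi$ varies, a fixed $q$ selects at most two adjacent words. Unless one of them is $z$, we have $|\operatorname{cov}(q)-(1-\alpha)|\ge\Delta$. A $\Delta/2$-accurate output must therefore identify $z$ up to two candidates.

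*Eliminating rounds.* Let $P_j$ be the joint law of $z$ and the transcript when, in each round $i\le j$, all perturbations at times beyond $t_i$ are removed. Thus $P_0$ is the true law. The laws $P_{j-1}$ and $P_j$ use different transition kernels only in round $j$. Under both, conditionally on $z_{\le t_{j-1}}$ and the history before that round's scored batch, the remaining digits of $z$ are uniform.

Consider one scored episode in round $j$ and a time $t\in(t_j,t_*]$. The two flag laws at time $t$ can differ only if the episode has followed $z_{<t}$. Along that path every flag is Bernoulli$(\alpha)$, so the probability of following it is the same as in the unperturbed environment. These probabilities sum to at most one over all words of length $t-1$. Their average over the unknown digits is therefore at most $K^{-(t-1-t_{j-1})}$.

A perturbed flag contributes KL divergence at most $\Delta_t^2/\kappa$. The chain rule and $K\gamma^2=K^\theta$ now give

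$$\mathrm{KL}(P_{j-1}\|P_j)\le n\sum_{t>t_j}K^{-(t-1-t_{j-1})}\frac{\Delta_t^2}\kappa=\frac{n\Delta^2K^{1+t_{j-1}-\theta t_j}}{\kappa(1-\gamma)^2(K^\theta-1)}\le\frac{C_1c_1^2}{j^4}.$$

The last step uses $n\Delta^2=c_1^2n^{\theta^r}$ and $K^{t_{j-1}-\theta t_j}\le K^{-A}j^{-4}$. The constant $C_1$ depends only on $K,\gamma,\alpha$. For small enough $c_1$, Pinsker's inequality and $\sum_jj^{-2}<2$ give $\|P_0-P_r\|_{\mathrm{TV}}\le1/4$.

Under $P_r$, the last three digits of $z$ are independent of the output. Its two candidates contain $z$ with probability at most $2/K^3\le1/4$. The true success probability, averaged over $z$, is thus at most $1/2$. □

*Proof of Corollary 2.* The case $\theta=0$ is Theorem 1(a). For $\theta>0$, taking $r=\lceil\log\log n/\log(1/\theta)\rceil$ gives $n^{\theta^r}\le e$, which proves sufficiency. Conversely, Theorem 1(b) requires $\theta^r\log n=O(\log\log n)$. Taking logarithms proves necessity. □

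### A.6 ORDINARY BATCHES

*Proof of Proposition 3.* The one-batch cases follow from the upper-bound argument of Appendix A.7, applied at the fixed tolerance. Running Steps 1 and 2 separately uses $2r$ batches.

For the remaining bound, we may assume that $m$ is large enough to have $\vartheta=\theta$ and $2L\le m^{1/4}$. Whenever $\theta^{r-j-1}\le1/8$, run Step 1 of round $j+1$ during Step 2 of round $j$. Do so separately for every cell that could become $W_j$, with $N'=N/R_j$ in place of $N$.

There are at most $3T\Lambda R_j$ cells, so this adds at most $3T\Lambda^2N$ episodes. Given the past, the choice of $W_j$ is independent of these extra episodes. Lemma 6 therefore applies to the chosen cell, with additive term at most

$$TR_jR_{j+1}/N\le4TLm^{-3/4}\le2Tm^{-1/2}\le2T\eta_0.$$

This is the bound used in Appendix A.4, so that proof is unchanged. A separate batch for Step 1 is needed only in the first round and in at most $\lceil\log8/\log(1/\theta)\rceil$ others. The lower bounds apply because an ordinary batch is a round. □

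### A.7 POST-HOC TOLERANCES

*Proof of Theorem 4.* We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1) in the following form. For $n$ independent samples from $P$ and a class of events with growth function $\mathbb S$, with probability at least $1-\delta'$ every event $E$ satisfies

$$|P_n(E)-P(E)|\le2\sqrt{P(E)\Lambda'/n}+4\Lambda'/n,\qquad\Lambda'=\log\big(8\,\mathbb S(2n)/\delta'\big).$$

*Upper bound.* Run $n$ scored episodes with uniformly random depths. For $t\le\log_Kn$, let $E_t(q,\varepsilon)$ be the event that the first $t$ depths agree with the stopping rule at $(q,\varepsilon)$ and that $S(X_t)\le q$. Then $K^tP(E_t)$ is that policy's coverage at time $t$. In particular, $P(E_t)\le K^{-t}$.

For each episode, membership in $E_t$ is determined by the signs of at most $Kt+1$ affine functions of $(q,\varepsilon)$. A collection of $M$ affine functions in the plane has $O(M^2)$ sign patterns. After a union bound over $t$, we may therefore take $\Lambda'=O(\log(n/\delta))$.

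Estimate $\operatorname{cov}_\varepsilon(q)$ by $\sum_{t\le\log_Kn}(1-\gamma)\gamma^tK^tP_n(E_t)$. Uniformly in $(q,\varepsilon)$, its error is at most

$$6\Lambda'\sum_{t\le\log_Kn}\gamma^t\sqrt{K^t/n}+\gamma^{\log_Kn}\le\nu':=C_2\log^2(n/\delta)\,n^{-(1-\theta)/2}.$$

If $1-\alpha+2\nu'\ge1$, return $+\infty$. Otherwise, for each $\varepsilon$, choose a quantile whose estimated coverage is within $\nu'$ of $1-\alpha+2\nu'$. Continuity of the true coverage ensures that one exists, and it is $4\nu'$-accurate. For a common quantile, apply the same selection to the minimum over $\varepsilon$. This minimum is continuous by Appendix A.1 and is also estimated within $\nu'$.

*Lower bound.* If $\theta=0$, use the root-$n$ instances of Appendix A.5, whose coverage does not depend on $\varepsilon$. Otherwise let $t=\lceil\log_K(4n)\rceil$ and $\sigma=K^{-t}/4$. A state is $(v,\xi)$, where $v$ records the depths taken and $\xi$ is drawn uniformly from $(0,1)$ once per episode. Set

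$$\hat\sigma_k=\sigma,\qquad\hat\mu_k=1-\omega_{vk}-\sigma\xi.$$

For $z\in[K]^t$, let $1-\varepsilon_z$ be the midpoint of $J_z$. At tolerance $\varepsilon_z$, every $q\in[0,1]$ leads to $z$, because $1-\varepsilon_z+\sigma(q-\xi)\in J_z$.

In the null instance, $S=\xi$ everywhere, so $\operatorname{cov}_\varepsilon(q)=q$ on $[0,1]$. In instance $z$, the score is instead $1+\xi$ at $z$ and its descendants. Hence $\operatorname{cov}_{\varepsilon_z}(q)=(1-\gamma^t)q$ on $[0,1]$.

Take $\eta=\kappa\gamma^t\ge\kappa(4Kn)^{-(1-\theta)/2}$. An $\eta$-accurate output for the null instance, of either kind, uses a quantile in $[1-\alpha,1-\alpha+\eta]\subset[0,1]$ at $\varepsilon_z$. In instance $z$, its coverage is at most $(1-\alpha)(1-\gamma^t)(1+\alpha\gamma^t)<1-\alpha$.

Each episode reaches at most one word of length $t$. Under the null, some $z$ is therefore visited with probability at most $n/K^t\le1/4$. Couple the two runs until such a visit. If the calibrator succeeds under the null with probability at least $2/3$, it fails in instance $z$ with probability at least $2/3-1/4>1/3$. □

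### A.8 THE RUNNING MAXIMUM

*Proof of Proposition 5.* Let $M=K^t$. Number the words of length $t$ in order, let $y_1,\dots,y_M$ be the midpoints of their intervals, and put $y_{M+1}=y_1$. The state records the word $v$ of depths taken, a flag and a variable $\xi$. Draw $\xi$ uniformly from $(0,1/(4M))$ once per episode, and set $b_k=\omega_{vk}+\xi$.

With probability $\alpha$, the episode is flagged at its start and every score is $2+\xi$. Otherwise the score is $\xi-1$ before time $t$, and $y_{i+1}+\xi$ at word $i$ and its descendants.

A policy that always reaches word $i$ has population quantile $y_{i+1}+1/(4M)$. Full depth reaches word $M$, so $q_1=y_1+1/(4M)$. The policy at quantile $y_i+1/(4M)$ always reaches word $i$. By induction, $q_i=y_i+1/(4M)$ for every $i\le M$.

For $i<M$, this quantile covers exactly the unflagged states before time $t$. Their occupancy mass is $(1-\alpha)(1-\gamma^t)$. □
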